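# ON THE OVERSHOOT OF THE OPTIMAL TEMPERATURE IN A TRACKING PROBLEM WITH A BOUNDED HEATING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L_2$ tracking of a bounded target by a linear parabolic equation with time-independent coefficients in a Lipschitz domain. The Dirichlet data are a combination of $m$ shape functions, linearly independent on the boundary, whose amplitudes change at a rate not exceeding $K$. We ask how high the optimal temperature rises. The maximum principle bounds it by a multiple of $KT$, where $T$ is the horizon. We show that, for zero initial data, $T\ge1$ and targets of unit size, the peak is comparable to $|a|^{4/5}K^{1/5}$ up to an additive term $O(\ln(2+K))$, with constants independent of $T$. The vector $a$ depends linearly on the target and vanishes only on a subspace of codimension $m$. For the heat equation with a spatially uniform boundary temperature and $a\ne0$, we find the limit of the rescaled peak, whose shape is independent of the domain. For the same equation an example shows that the logarithm cannot be dropped.

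*2020 Mathematics Subject Classification.* 49N10, 49K20, 35B45.

*Key words and phrases.* Tracking problem, heat equation, rate constraint, peaking, spectral factorization.

## 1. INTRODUCTION

A heater cannot change its temperature instantly. Oliveira and Smirnov [12] modelled this by a parabolic tracking problem in which the rate of change of the boundary temperature is bounded by $K$, and estimated the complexity of a path-following method for it. Their estimate involves the size of the optimal temperature, which they bound, using the maximum principle, by a quantity of order $KT$. The functional does not penalize the control, and a boundary hotter than the target warms the interior sooner. So the optimal heater has a reason to overshoot, and we ask by how much.

For ordinary differential equations with a small quadratic control penalty, the analogous effect is known as peaking in cheap control [5, 9]. Singular perturbations of distributed control problems go back to [11]. Penalized Dirichlet tracking is analysed in [7], and exact tracking of a boundary output of the heat equation in [3]. We have not found an estimate of the peak for the rate-constrained problem other than the one in [12].

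Under the assumptions of Section 2, the peak grows like $K^{1/5}$, except for targets in a subspace of codimension $m$, where the growth is at most logarithmic. The exponent has a simple explanation. Without the rate constraint, the optimal control solves a Wiener–Hopf equation of order $-1/2$ in time. Solutions of such equations typically have an edge singularity $t^{-1/4}$ (see [4]), and the ramp $Kt$ meets it at $t\approx K^{-4/5}$.

The difficulty is that the constrained optimum is a nonlinear projection in a negative Sobolev norm. Interpolation between its energy bound and the rate bound gives only $T^{2/7}K^{3/7}$. We combine a spectral factorization with an energy inequality localized at a time scale chosen by the solution itself. The localization is in the spirit of the energy methods of [2].

Section 2 formulates the problem, and Section 3 collects the known facts that we use. The results are stated in Section 4, prepared in Section 5 and proved in Section 6. Section 7 contains examples.

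## 2. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $T\ge1$, and $Q_T=\Omega\times(0,T)$. Put
$$M\theta=\operatorname{div}(\alpha\,\operatorname{grad}\theta)-\alpha_0\theta,\qquad \alpha,\alpha_0\in L_\infty(\Omega),\quad \alpha\ge\mathrm{const}>0,\quad\alpha_0\ge0 .$$
Let $Q_1,\dots,Q_m$ be Lipschitz functions on $\bar\Omega$ whose restrictions to $\partial\Omega$ are linearly independent. Given $\check\theta\in L_\infty(Q_T)$ and $K>0$, consider the problem

$$J(q)=\iint_{Q_T}|\theta-\check\theta|^2\,dx\,dt\to\min,\tag{2.1a}$$
$$\theta_t=M\theta,\qquad \theta=\sum_{j=1}^mQ_j(x)q_j(t)\ \text{ on }\partial\Omega\times[0,T],\tag{2.1b}$$
$$\theta(x,0)=0,\qquad q(0)=0,\tag{2.1c}$$
$$\|\dot q_j\|_{L_\infty(0,T)}\le K,\qquad j=1,\dots,m.\tag{2.1d}$$

Different bounds $K_j$ reduce to this case by rescaling the $Q_j$. The nonzero initial data of [12] are removed by subtracting the solution with $q\equiv q(0)$, which is bounded by the initial temperature.

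By compactness and strict convexity (see (5.9)), the problem has a unique solution $(\theta_K,q_K)$. Set
$$\mu=\|\check\theta\|_{L_\infty(Q_T)},\qquad \Theta_K=\|\theta_K\|_{L_\infty(Q_T)},$$
and assume $\mu>0$.

The letters $c,C,C_i$ denote positive constants depending only on $\Omega$, $M$ and the $Q_j$, and $\asymp$ denotes a two-sided bound with such constants. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2$ norms and pairings. The spaces $H^s$ are the Sobolev spaces of $\mathbb R^m$-valued functions on the line. Hölder norms include the supremum norm. An operator is *causal* if it preserves vanishing on every half-line $(-\infty,t)$, and *anticausal* if it does so for every $(t,\infty)$. We fix $0\le\rho\in C_0^\infty(0,1)$ with integral one and put $\rho_s(t)=\rho(t/s)/s$.

## 3. BACKGROUND NOTES

**3.1. Parabolic equations.** Let $A$ be the operator $-M$ in $L_2(\Omega)$ with zero Dirichlet condition. Let $\lambda_1>0$ be its first eigenvalue, and put $\sigma=\lambda_1/16$. For $\xi\in\mathbb R^m$, let $B\xi\in L_\infty(\Omega)$ solve $Mv=0$ with boundary values $\sum\xi_jQ_j$. The solution of (2.1b)–(2.1c) is
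$$\theta=Sq=\mathcal G*q,\qquad \mathcal G(t)=Ae^{-tA}B\quad(t>0),$$
where $\mathcal G$ and $q$ vanish for $t<0$. The Laplace transform of $\mathcal G$ is $G(\zeta)=A(A+\zeta)^{-1}B$. The maximum principle [10, Ch. 3] and the independence of the traces give
$$\Theta_K=\max_{\partial\Omega\times[0,T]}\Big|\sum_j Q_jq_{K,j}\Big|\asymp\|q_K\|_{L_\infty(0,T)}.\tag{3.1}$$

**Theorem 3.1** ([13]). *The semigroup $e^{-tA}$ is analytic in $L_1(\Omega)$. In particular, $\|A^ie^{-tA}\|_{L_1\to L_1}\le Ct^{-i}$ for $0<t\le1$ and $i=0,1,2$.*

We use two properties of Lipschitz domains. The first is the trace inequality $\|v\|^2_{L_2(\partial\Omega)}\le C\|v\|\,\|v\|_{H^1(\Omega)}$ [8]. The second is that $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<s\}$ has volume $(|\partial\Omega|+o(1))s$ as $s\to0$ [1]. For an interval, $|\partial\Omega|=2$.

**3.2. Spectral factorization.**

**Theorem 3.2** (see [14]). *Let $Z(\omega)$, $\omega\in\mathbb R$, be a measurable Hermitian matrix function with $cI\le Z\le CI$. There is a matrix function $U$, analytic and bounded together with its inverse in $\operatorname{Re}\zeta>0$, such that $U(i\omega)^*U(i\omega)=Z(\omega)$ almost everywhere. It is unique up to a constant unitary left factor.*

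## 4. MAIN RESULTS

In Lemma 5.4 we associate with the target a vector $a=a(\check\theta)\in\mathbb R^m$. It is linear in $\check\theta$, independent of $K$, and satisfies $|a|\le C\mu$. It measures the singularity at $t=0$ of the minimizer of the problem without the rate constraint.

**Theorem 4.1.** *For all $T\ge1$, $K>0$ and $\check\theta\in L_\infty(Q_T)$,*
$$c\,|a|^{4/5}K^{1/5}-C\mu\ln\Big(2+\frac K\mu\Big)\le\Theta_K\le C|a|^{4/5}K^{1/5}+C\mu\ln\Big(2+\frac K\mu\Big).$$
*In particular, $\Theta_K\le C(\mu+\mu^{4/5}K^{1/5})$, uniformly in $T$.*

**Theorem 4.2.** *For every $T\ge1$ the map $\check\theta\mapsto a$ is onto $\mathbb R^m$. If $\check\theta$ does not depend on time, then*
$$\big|\,|a|-\|\Pi\check\theta\|\,\big|\le Ce^{-cT}\|\check\theta\|_{L_2(\Omega)},$$
*where $\Pi$ is the orthogonal projection of $L_2(\Omega)$ onto the space $B\mathbb R^m$ of steady states.*

The algebraic overshoot of the control is confined to an initial layer.

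**Theorem 4.3.** *Fix $T$ and $\check\theta$. If $t_K\in[0,T]$ and $K^{4/5}t_K\to\infty$ as $K\to\infty$, then $q_K(t_K)=o(K^{1/5})$.*

To describe the layer, put $I^{1/4}\Psi(\tau)=\Gamma(1/4)^{-1}\int_0^\tau(\tau-s)^{-3/4}\Psi(s)\,ds$ and consider the problem
$$\int_0^\infty\big(I^{1/4}\Psi-1\big)^2d\tau\to\min,\qquad\Psi(0)=0,\quad|\dot\Psi|\le1.\tag{4.1}$$
It has the form of Fuller's problem [6], with an integrator of order $5/4$ in place of the double integrator. It contains no parameters.

**Theorem 4.4.** *Problem (4.1) has a unique solution $\Phi$, and $0<\|\Phi\|_\infty<\infty$. Let $M=\Delta$, $m=1$ and $Q_1\equiv1$. Fix $T$ and a target with $a\neq0$, and put*
$$\beta=\big(|\partial\Omega|/\sqrt2\big)^{1/2},\qquad h_*=\big(|a|/(\beta K)\big)^{4/5}.$$
*Then, as $K\to\infty$, $q_K(h_*\tau)/(Kh_*)\to\operatorname{sign}(a)\,\Phi(\tau)$ locally uniformly on $[0,\infty)$, and*
$$\lim_{K\to\infty}\frac{\Theta_K}{K^{1/5}}=\|\Phi\|_\infty\Big(\frac{\sqrt2\,a^2}{|\partial\Omega|}\Big)^{2/5}.$$

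## 5. AUXILIARY LEMMAS

**Lemma 5.1.** *For $\lambda\ge1$, $t>0$, $\xi\in\mathbb R^m$ and $j=1,2$,*
$$\|G(\lambda)\xi\|\asymp\lambda^{-1/4}|\xi|,\tag{5.1}$$
$$\|\mathcal G(t)\xi\|_{L_j(\Omega)}+t\|\mathcal G'(t)\xi\|_{L_j(\Omega)}\le Ct^{-1+1/(2j)}e^{-\sigma t}|\xi|.\tag{5.2}$$

*Proof.* The function $v=G(\lambda)\xi$ solves $Mv=\lambda v$ with boundary values $\sum\xi_jQ_j$. Among functions with this trace it minimizes
$$\mathcal E_\lambda(v)=\int_\Omega\big(\alpha|\nabla v|^2+(\alpha_0+\lambda)v^2\big)dx.$$
Comparison with $(1-\lambda^{1/2}\operatorname{dist}(x,\partial\Omega))_+\sum\xi_jQ_j$ gives $\mathcal E_\lambda(v)\le C\lambda^{1/2}|\xi|^2$. This proves the upper bound in (5.1). The trace inequality gives $|\xi|^2\le C\|v\|\lambda^{1/4}|\xi|$, which is the lower bound.

Let $v_1\geq 0$ solve the same equation with boundary value $1$. Testing with $v_1-1$, we get
$$\int_\Omega(\alpha_0+\lambda)v_1\,dx=\mathcal E_\lambda(v_1)\le C\lambda^{1/2}.\tag{5.3}$$
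Since $|v|\le C|\xi|v_1$, we have $\|v\|_{L_1}\le C\lambda^{-1/2}|\xi|$. For $t\le1$, estimate (5.2) now follows from $\mathcal G(t)=(A+t^{-1})e^{-tA}G(t^{-1})$, Theorem 3.1 and the spectral theorem. For $t\ge1$ the spectral theorem suffices. $\square$

Put
$$k(t)=\tfrac12B^*\mathcal G(|t|),\qquad\kappa(\zeta)=B^*A^2(A^2-\zeta^2)^{-1}B.$$
The Fourier transform of $k$ is $\kappa(i\omega)=G(i\omega)^*G(i\omega)$. By (5.2), $k\in L_1$ and $\|k(\cdot+s)-k\|_{L_1}\le C|s|^{1/2}$. Hence
$$\|k*v\|_{C^{1/2}}\le C\|v\|_\infty.\tag{5.4}$$

**Lemma 5.2.** *There is a real Fourier multiplier $W$, an isomorphism $H^s\to H^{s+1/4}$ for every $s$, such that $W$ and $D=W^{-1}$ are causal and $W^*Wv=k*v$. Moreover,*
$$\begin{aligned}Dv(t)&=W(0)^{-1}v(t)+\int_0^\infty d(s)\big(v(t)-v(t-s)\big)ds,\\ D^*v(t)&=W(0)^{-\top}v(t)+\int_0^\infty d(s)^\top\big(v(t)-v(t+s)\big)ds,\end{aligned}\tag{5.5}$$
*where $W(\zeta)$ is the symbol of $W$ and $|d(s)|+s|d'(s)|\le Cs^{-5/4}e^{-\sigma s}$.*

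*Proof.* Let $|\operatorname{Re}\zeta|<(\lambda_1+|\operatorname{Im}\zeta|)/4$ and $\lambda\ge\lambda_1$. Both the real part and the modulus of $\lambda^2/(\lambda^2-\zeta^2)$ are comparable to $\lambda^2/(\lambda+1+|\zeta|)^2$. By (5.1) and the spectral theorem, $|\kappa(\zeta)^{\pm1}|\le C(1+|\zeta|)^{\mp1/2}$ for these $\zeta$.

Apply Theorem 3.2 to $Z(\omega)=|1+i\omega|^{1/2}\kappa(i\omega)$, and normalize $U(1)$ to be positive definite. By uniqueness, $U(\bar\zeta)=\overline{U(\zeta)}$. Put $W(\zeta)=(1+\zeta)^{-1/4}U(\zeta)$. The mapping properties and causality follow from the Paley–Wiener theorem.

For $\operatorname{Re}\zeta<0$ define $W(\zeta)=(W(-\bar\zeta)^*)^{-1}\kappa(\zeta)$. The two definitions are locally bounded and have the same boundary values on the imaginary axis. By Morera's theorem $W$ is analytic in
$$\Sigma=\{\zeta:\ \operatorname{Re}\zeta>-(\lambda_1+|\operatorname{Im}\zeta|)/4\},$$
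and $|W(\zeta)^{\pm1}|\le C(1+|\zeta|)^{\mp1/4}$ there.

Invert the Laplace transform $(W(\zeta)^{-1}-W(0)^{-1})/\zeta$ along the contour $\operatorname{Re}\zeta=-(\lambda_1+|\operatorname{Im}\zeta|)/8$. We obtain a kernel $N$ with $|N^{(i)}(t)|\le Ct^{-1/4-i}e^{-\sigma t}$, $i=0,1,2$, and $Dv=W(0)^{-1}v+N*v'$. Integration by parts gives (5.5) with
$$d(t)=-N'(t)=-\frac1{2\pi i}\int e^{\zeta t}W(\zeta)^{-1}d\zeta,\tag{5.6}$$
the integral being taken along the same contour. $\square$

Formulas (5.5) define bounded operators $C^{1/2}\to C^{1/4}$, and $D^*$ is anticausal. If $v\in H^{1/4}$ vanishes on $(t_1,t_2)$, then $D^*v(t)=-\int_{t_2}^\infty d(s-t)^\top v(s)\,ds$ on this interval. Therefore
$$|D^*v(t)|+|(D^*v)'(t)|\le Ce^{-\sigma(t_2-t)}\|v\|,\qquad t_1<t\le t_2-\tfrac18.\tag{5.7}$$

For $t_0\in[0,T]$ and $R>0$ define the weight
$$\phi(t)=\big(1+(t-t_0)^2/R^2\big)^{-9/16}.$$
It satisfies $\int\phi=CR$, $|\phi^{(i)}|\le C\phi/R^i$ for $i=1,2$, and
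$$|\phi(t+s)-\phi(t)|\le C\phi(t)\big(s/R+(s/R)^{9/8}\big),\qquad s>0.$$

**Lemma 5.3.** *Let $u'\in C^{1/2}[0,\infty)$, $|u|\le H$ and $|u'|\le CH/\delta$, where $0<\delta\le\min\{1,R\}$. Then on $[0,\infty)$*
$$|D^*(\phi u)'-\phi D^*u'|\le C\phi\,H\delta^{-1/4}/R.$$

*Proof.* Integrating by parts over $s>\delta$ in (5.5), we have
$$D^*v'(t)=L_\delta v'(t)+\int_0^\delta d(s)^\top\big(v'(t)-v'(t+s)\big)ds+d(\delta)^\top v(t+\delta)+\int_\delta^\infty d'(s)^\top v(t+s)\,ds,$$
where $L_\delta$ is a matrix with $|L_\delta|\le C\delta^{-1/4}$. Apply this to $v=\phi u$ and subtract $\phi(t)$ times the same formula for $v=u$. The four differences are bounded by $C\phi(t)H$ times, respectively,
$$\frac{\delta^{-1/4}}R,\qquad\int_0^\delta s^{-5/4}\frac s{R\delta}\,ds,\qquad\delta^{-5/4}\frac\delta R,\qquad\int_\delta^\infty s^{-9/4}\Big(\frac sR+\frac{s^{9/8}}{R^{9/8}}\Big)ds.$$
Each of these is at most $C\delta^{-1/4}/R$. $\square$

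We remove the terminal time by reflection. Extend $\check\theta$ by zero outside $(0,T)$ and put
$$f(t)=\int_0^\infty\mathcal G(s)^*\check\theta(t+s)\,ds,\qquad F(t)=f(t)-f(2T-t).$$
Then $f=0$ for $t\ge T$, so $F=f$ for $t\le T$. By (5.2) and the bound for $\kappa$,
$$\|f\|_{C^{1/2}}+\|F\|_{C^{1/2}}\le C\mu,\qquad\|f\|_{H^{1/4}}+\|F\|_{H^{1/4}}\le C\|\check\theta\|\le C\mu\sqrt T.\tag{5.8}$$

Let $\mathcal X$ be the space of $v\in H^{-1/4}$ supported in $[0,2T]$ and satisfying $v(2T-t)=-v(t)$. We identify a control on $(0,T)$ with its extension to an element of $\mathcal X$. This extension may jump at $T$. For $t,s\in(0,T)$,
$$\int_{\max\{t,s\}}^T\mathcal G(\tau-t)^*\mathcal G(\tau-s)\,d\tau=k(t-s)-k(2T-t-s).$$
Hence for smooth $v\in\mathcal X$, and by density for all $v\in\mathcal X$,
$$\|Sv\|^2_{L_2(Q_T)}=\tfrac12\|Wv\|^2,\qquad J(v)=\tfrac12\|Wv\|^2-\langle F,v\rangle+\|\check\theta\|^2.\tag{5.9}$$

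Let $q_\infty$ be the minimizer of $J$ on $\mathcal X$, and put $w_\infty=Wq_\infty$. Since $k*q_\infty$ and $F$ are odd about $T$,
$$k*q_\infty=F\ \text{ on }(0,2T),\qquad J(v)=J(q_\infty)+\tfrac12\|Wv-w_\infty\|^2.\tag{5.10}$$
Taking $v=0$ gives $\|w_\infty\|\le\sqrt2\|\check\theta\|$. By causality, $w_\infty=0$ for $t<0$.

**Lemma 5.4.** *We have $\|w_\infty\|_{C^{1/4}(0,3T/2]}\le C\mu$. The vector*
$$a=w_\infty(0+)$$
*satisfies $|a-D^*f(0)|\le Ce^{-\sigma T}\|\check\theta\|$.*

*Proof.* Write $w_\infty=D^*(k*q_\infty)=D^*F+D^*(k*q_\infty-F)$. The first term is estimated by (5.8). The function $k*q_\infty-F$ vanishes on $(0,2T)$ and has norm at most $C\mu\sqrt T$, so the second term is estimated by (5.7). For the last claim, apply (5.7) to $k*q_\infty-f$, which vanishes on $(0,T)$. $\square$

Dividing $\check\theta$, $q$ and $K$ by $\mu$, we assume from now on that $\mu=1$. We write $q=q_K$, $w=Wq$, and
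$$h=(|a|/K)^{4/5},\qquad\eta=(1+K)^{-1/4},\qquad\nu=|a|+\eta,\qquad\varepsilon=\eta+|a|\min\{1,h\}^{1/2}\le\nu.$$
Thus $Kh=|a|^{4/5}K^{1/5}$ and $Kh^{5/4}=|a|$.

**Lemma 5.5.** *There is a smooth compactly supported function $\tilde w$, vanishing for $t\le0$, such that on $(0,3T/2]$ the function $\tilde q=D\tilde w$ satisfies*
$$|\dot{\tilde q}|\le K/2,\qquad|\tilde q(t)|\le C\ln(2+K)+C|a|(h+t)^{-1/4},\qquad|w_\infty-\tilde w|\le C\eta+|a|\mathbf 1_{(0,C_0h)}.$$
*Moreover,*
$$\|w-w_\infty\|\le C\varepsilon\sqrt T.\tag{5.11}$$

*Proof.* If $K$ is below a constant $K_0$, take $\tilde w=0$. Otherwise let $s_1=C_0/K$ and $s_2=C_0h$, where $C_0$ is fixed below and $K_0$ is so large that $s_1,s_2\le1$. The function $z=w_\infty-a\mathbf 1_{(0,\infty)}$ has norm at most $C$ in $C^{1/4}(-\infty,3T/2]$. On this half-line put
$$\tilde w=z_1+a\,\rho_{s_2}*\mathbf 1_{(0,\infty)},\qquad z_1=\rho_{s_1}*z,$$
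omitting the second term if $a=0$. Continue $\tilde w$ smoothly to the right. By causality, the continuation does not affect $\tilde q$ on this half-line.

The bound for $w_\infty-\tilde w$ is immediate. We have
$$|z_1(t)-z_1(t-s)|\le C\min\{ss_1^{-3/4},s^{1/4},1\},\qquad|z_1'|\le Cs_1^{-3/4},\qquad|z_1''|\le Cs_1^{-7/4}.$$
So (5.5) gives $|Dz_1|\le C\ln(2/s_1)$ and $|Dz_1'|\le C/s_1$. Similarly,
$$|D(\rho_{s_2}*\mathbf 1_{(0,\infty)})(t)|\le C\big(1+(s_2+t)^{-1/4}\big),\qquad|D\rho_{s_2}|\le Cs_2^{-5/4}.$$
Thus $|\dot{\tilde q}|\le CK(C_0^{-1}+C_0^{-5/4})\le K/2$ for large $C_0$, and the bound for $\tilde q$ follows too.

For $v\in H^{-1/4}$ we have $\|Sv\|_{L_2(\Omega\times\mathbb R)}=\|Wv\|$. Since $v$ coincides with $D(\mathbf 1_{(-\infty,T)}Wv)$ for $t<T$, causality gives $\|Sv\|_{L_2(Q_T)}\le\|Wv\|_{L_2(-\infty,T)}$. The restriction of $\tilde q$ to $[0,T]$ is admissible. By optimality of $q$, (5.9) and (5.10),
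$$\tfrac12\|w-w_\infty\|^2\le\|S(\tilde q-q_\infty)\|^2_{L_2(Q_T)}\le\int_0^T|\tilde w-w_\infty|^2dt\le CT\varepsilon^2.\qquad\square$$

## 6. PROOF OF THE MAIN RESULTS

Define the switching function
$$p(t)=\int_t^T(k*q-F)\,ds,\qquad t\in[0,2T].$$
By (5.9), the derivative of $J$ with respect to $\dot q$ is $2p$. Both $p$ and $\dot q$ are even about $T$. Hence
$$p_j\dot q_j=-K|p_j|\quad\text{a.e. on }(0,2T),\qquad p(T)=0.\tag{6.1}$$

Take a smooth function $0\le\chi\le1$, equal to $1$ for $t\le5T/4$ and to $0$ for $t\ge3T/2$, with $|\chi^{(i)}|\le CT^{-i}$, $i=1,2$. Put $u=\chi p$ on $[0,\infty)$. By (5.10), on $(0,\infty)$,
$$k*(q-q_\infty)+u'=F_1:=(1-\chi)\,k*(q-q_\infty)+\chi'p.$$
Applying the anticausal operator $D^*$, we obtain
$$w-w_\infty=g-D^*u'\quad\text{on }(0,\infty),\qquad g=D^*F_1.\tag{6.2}$$

The function $F_1$ vanishes for $t<5T/4$. Since $\|p\|\le CT\|p'\|$ on $(0,2T)$ and $p'=-k*(q-q_\infty)$ there, we have $\|F_1\|_{H^{1/4}}\le C\|w-w_\infty\|$. By (5.11) and (5.7),
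$$\|g\|\le C\varepsilon\sqrt T,\qquad|g|\le C\varepsilon\ \text{ on }[0,9T/8],\qquad\int_0^\infty\phi|g|^2dt\le C\varepsilon^2R.\tag{6.3}$$
The last bound uses $\phi\le CR/T$ for $t\ge9T/8$.

Let $Y$ be any number with $Y\ge\max\{1,\|q\|_\infty\}$. By (5.4) and (5.8), $\|p'\|_{C^{1/2}}\le CY$, and so $|p|\le CTY$. Consequently
$$\|u'\|_{C^{1/2}}\le CY,\qquad|u'|\le2H/s+CYs^{1/2}\quad\text{for all }s>0,\tag{6.4}$$
where $H=\max|u|$. By symmetry of $p$, this maximum is attained on $[0,T]$. Define $r\ge0$ by
$$H=Y\min\{r,r^{3/2}\}.$$
If $H>0$, then (6.4) gives $|u'|\le CH/r$.

**Lemma 6.1.** *For $t_0\in[0,T]$ and $R>0$ with $R\ge r$, put $\mathcal I=\int_0^{3T/2}\phi|w-\tilde w|^2dt$. Then*
$$K\int_0^\infty\phi|u|\,dt+\mathcal I\le C\Big(\varepsilon^2R+|a|^2\int_0^{C_0h}\phi\,dt+\frac{YHr}R\Big)\le C\Big(\nu^2R+\frac{YHr}R\Big).\tag{6.5}$$
*Moreover, for $0<s\le R$,*
$$|q(t_0)-\tilde q(t_0)|\le C_2Ks+C(1+s^{-1/4})(\mathcal I/s)^{1/2}.\tag{6.6}$$

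*Proof.* Let $v=q-\tilde q$. We have $v(0)=0$, and $u$ vanishes at $T$, the only possible jump point of $v$ in $[0,3T/2]$. Integration by parts, (6.1) and $|\dot{\tilde q}|\le K/2$ give
$$\frac K2\int_0^\infty\phi|u|\,dt\le\int_0^\infty v\cdot(\phi u)'\,dt=\int_0^{3T/2}(w-\tilde w)\cdot D^*(\phi u)'\,dt.$$
The equality holds because $v=D(w-\tilde w)$, the function $w-\tilde w$ vanishes for $t<0$, and $D^*(\phi u)'$ vanishes for $t>3T/2$.

By (6.2) and Lemma 5.3 with $\delta=\min\{1,r\}$,
$$D^*(\phi u)'=-\phi(w-\tilde w)+\phi(w_\infty-\tilde w+g)+\mathcal C,\qquad|\mathcal C|\le C\phi H\delta^{-1/4}/R.$$
(If $H=0$, then $\mathcal C=0$.) Observe that $H^2\delta^{-1/2}=YHr$. Young's inequality, Lemma 5.5 and (6.3) now give (6.5).

The function $v$ is $CK$-Lipschitz on $(-\infty,T)$, so $|v(t_0)-\rho_s*v(t_0)|\le CKs$. Next, $\rho_s*v=(D\rho_s)*(w-\tilde w)$. The function $D\rho_s$ vanishes for $t<0$, and by (5.5)
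$$|D\rho_s(t)|\le C(1+s^{-1/4})\,s^{-1}(1+t/s)^{-5/4}.$$
Since $\phi(t)\ge c(1+|t-t_0|/s)^{-9/8}$, the Cauchy–Schwarz inequality gives (6.6). $\square$

**Lemma 6.2.** *Put $\ell=Y/K$. At least one of the following holds:*

*(A) $KH\le C\nu^2$ and $Y\le C\nu(1+\ell^{-1/4})$;*

*(B) $r\le C\ell$ and $\|q-\tilde q\|_{L_\infty(0,T)}\le Y/2+C\nu(1+\ell^{-1/4})$.*

*Proof.* Let $t_0\in[0,T]$ be a maximum point of $|u|$. Then $|u|\ge H/2$ on $[t_0,t_0+cr]$, and (6.5) yields
$$KHr\le C_1(\nu^2R+YHr/R)\qquad\text{for all }R\ge r,\ R>0.\tag{6.7}$$
We may assume $C_1,C_2\ge1$.

Suppose that $r\ge2C_1\ell$, and take $R=r$. The last term in (6.7) is at most $KHr/2$, so $KH\le2C_1\nu^2$. On the other hand,
$$KH\ge KY\min\{\ell,\ell^{3/2}\}=Y^2\min\{1,\ell^{1/2}\}.$$
This proves (A).

Suppose that $r<2C_1\ell$, and take $R=2C_1\ell$. The last term in (6.7) equals $KHr/2$. Hence $KHr\le2C_1\nu^2R$, that is, $YHr/R\le\nu^2R$. Now (6.5) gives $\mathcal I\le C\nu^2\ell$ for *every* centre $t_0\in[0,T]$. Inequality (6.6) with $s=\ell/(2C_2)$ proves (B). $\square$

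*Proof of Theorem 4.1.* Take $Y=\max\{1,\|q\|_\infty\}$. In both cases of Lemma 6.2,
$$Y\le C\big(1+\|\tilde q\|_{L_\infty(0,T)}+\nu(K/Y)^{1/4}\big).$$
Thus $Y\le C(1+\|\tilde q\|_{L_\infty(0,T)}+\nu^{4/5}K^{1/5})$. We have $\nu^{4/5}K^{1/5}\le Kh+1$, and $\|\tilde q\|_{L_\infty(0,T)}\le C(\ln(2+K)+Kh)$ by Lemma 5.5. With (3.1), this is the upper bound.

It suffices to prove the lower bound when $Kh\ge L\ln(2+K)$, where $L$ is a large constant chosen at the end. The constants below do not depend on $L$. Since $|a|\le C$, we have $h\le CL^{-4}$ and $\eta\le CL^{-5/4}|a|$. Hence $\nu\le C|a|$ and $\varepsilon\le CL^{-5/4}|a|$.

By the upper bound we may apply Lemma 6.2 with $Y=CKh$. Both alternatives give $H\le CKh^{5/2}$. Together with (6.4), this yields
$$H\le CKh^{5/2},\qquad r\le Ch,\qquad|u'|\le CKh^{3/2},\qquad\|u'\|_{C^{1/2}}\le CKh.\tag{6.8}$$

Since $q$ is Lipschitz on $(-\infty,T)$, the function $w$ is continuous there, and $w(0)=0$. Letting $t\to0+$ in (6.2), we get
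$$a=D^*u'(0)-g(0).$$
By (6.3), $|g(0)|\le|a|/2$ for large $L$. Split the integral in (5.5) at a point $\delta\le1$, and use (6.4) with $s=\delta$ and with $1+\|q\|_\infty$ in place of $Y$. We obtain
$$|a|/2\le|D^*u'(0)|\le CH\delta^{-5/4}+C(1+\|q\|_\infty)\delta^{1/4}.$$
Take $\delta=C_3h$, with $C_3$ so large that the first term on the right is at most $Kh^{5/4}/4=|a|/4$. For large $L$ we have $\delta\le1$. It follows that $1+\|q\|_\infty\ge c|a|h^{-1/4}=cKh$. $\square$

*Proof of Theorem 4.2.* The normalization $\mu=1$ is not used here. Let $\check\theta=e^{-\zeta t}y(x)$ on $Q_T$, where $\zeta\ge0$ and $y\in L_\infty(\Omega)$. Put $f_0(t)=e^{-\zeta t}G(\zeta)^*y$. Then $D^*f_0(0)=W(\zeta)^{-\top}G(\zeta)^*y$, and for $t\ge0$
$$f_0(t)-f(t)=\int_{\max\{t,T\}}^\infty\mathcal G(s-t)^*y\,e^{-\zeta s}ds.$$
By (5.2), this difference is bounded by $Ce^{-\zeta T}\|y\|$. On $[0,T/2]$ it is bounded, together with its derivative, by $Ce^{-\zeta T-\sigma T/2}\|y\|$. Thus (5.5) and Lemma 5.4 give
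$$|a-W(\zeta)^{-\top}G(\zeta)^*y|\le Ce^{-\sigma T/2}(1+\zeta)^{-1/2}\|y\|.\tag{6.9}$$

For $\zeta=0$ we have $G(0)=B$ and $W(0)^\top W(0)=B^*B$. Hence $|W(0)^{-\top}B^*y|=\|\Pi y\|$, which proves the second assertion.

Now let $\zeta\ge1$ and $y=G(\zeta)\xi$. By (5.1) and the bound for $W$, the main term in (6.9) has norm at least $c\zeta^{-1/4}|\xi|$, while the error is at most $C\zeta^{-3/4}|\xi|$. For large $\zeta$ the linear map $\xi\mapsto a$ is therefore injective, and hence onto. $\square$

*Proof of Theorem 4.3.* If $a=0$, apply Theorem 4.1. Let $a\ne0$, so that (6.8) holds for large $K$ with $Y=CKh$. Take $t_0=t_K$ and $R=\Lambda h$, with $\Lambda$ large and fixed. As $K\to\infty$, we have $\varepsilon\to0$ and $\int_0^{C_0h}\phi=o(h)$, because $t_K/h\to\infty$. Also $YHr/R\le C|a|^2h/\Lambda$. By (6.5),
$$\mathcal I\le\big(C/\Lambda+o(1)\big)|a|^2h.$$
Inequality (6.6) with $s=\vartheta h$, $0<\vartheta<1$, gives
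$$\limsup_{K\to\infty}\frac{|q(t_K)-\tilde q(t_K)|}{Kh}\le C\big(\vartheta+\vartheta^{-3/4}\Lambda^{-1/2}\big).$$
Let $\Lambda\to\infty$ and then $\vartheta\to0$. It remains to note that $\tilde q(t_K)=o(Kh)$ by Lemma 5.5. $\square$

*Proof of Theorem 4.4.* We first find the behaviour of $W$ at infinity. Put $E(\zeta)=\langle A(A+\zeta)^{-1}1,1\rangle$. By (5.3), $\lambda E(\lambda)=\mathcal E_\lambda(v_1)$ for $\lambda\ge1$. Comparison with $\exp(-\lambda^{1/2}\operatorname{dist}(x,\partial\Omega))$ gives
$$\mathcal E_\lambda(v_1)\le(|\partial\Omega|+o(1))\lambda^{1/2}.$$
Conversely, let $X$ be a smooth vector field with $|X|\le1$, and let $\mathbf n$ be the outer normal. Then
$$\int_{\partial\Omega}X\cdot\mathbf n=\int_\Omega\operatorname{div}(v_1^2X)\,dx\le\lambda^{-1/2}\mathcal E_\lambda(v_1)+\|\operatorname{div}X\|_\infty\|v_1\|^2.$$
The last term tends to zero, and the supremum of the left side over $X$ is $|\partial\Omega|$. Thus $\lambda^{1/2}E(\lambda)\to|\partial\Omega|$.

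The functions $\lambda^{1/2}E(\lambda\zeta)$ are locally uniformly bounded for $\zeta\notin(-\infty,0]$. By Vitali's theorem,
$$E(i\omega)\sim|\partial\Omega|(i\omega)^{-1/2},\qquad\kappa(i\omega)=\operatorname{Re}E(i\omega)\sim\beta^2|\omega|^{-1/2}\qquad(|\omega|\to\infty).\tag{6.10}$$
For $\zeta>0$, $\ln U(\zeta)$ is the Poisson integral of $\frac12\ln Z$, so $U(\zeta)\to\beta$ as $\zeta\to+\infty$. By Vitali's theorem again, $\lambda^{1/4}W(\lambda\zeta)\to\beta\zeta^{-1/4}$ for $|\arg\zeta|<\pi/2+\arctan(1/4)$. Deforming the contour in (5.6) to two rays in this sector and using dominated convergence, we obtain
$$\beta h_*^{5/4}d(h_*s)\to d_0(s)=\frac{s^{-5/4}}{4\Gamma(3/4)},\qquad|\beta h_*^{5/4}d(h_*s)|\le Cs^{-5/4}.\tag{6.11}$$
Let $D_0$ be given by (5.5) with kernel $d_0$ and without the first term. It is the fractional derivative inverse to $I^{1/4}$.

Assume, without loss of generality, that $a>0$, and put
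$$\Phi_K(\tau)=\frac{q(h_*\tau)}{Kh_*},\qquad V_K(\tau)=\frac{w(h_*\tau)}a,\qquad P_K(\tau)=\frac{u(h_*\tau)}{\beta^2Kh_*^{5/2}}.$$
The functions $\Phi_K$ are uniformly bounded and $1$-Lipschitz on $[0,T/h_*)$. By (6.8), the $P_K$ are uniformly bounded, and the $P_K'$ are bounded in $C^{1/2}[0,\infty)$. Along a subsequence, $\Phi_K\to\Phi_0$, $P_K\to P$ and $P_K'\to P'$ locally uniformly.

By Lemma 5.4 and (6.3), $(w_\infty+g)(h_*\tau)\to a$ locally uniformly. We pass to the limit in (6.2), in $q=Dw$ and in (6.1), using (6.11) and the weak* convergence of $\dot\Phi_K$. The $V_K$ converge to a bounded function $V$, and
$$V=1-D_0^*P',\qquad V=I^{1/4}\Phi_0,\qquad P\dot\Phi_0=-|P|\qquad\text{on }(0,\infty).$$

Let $\Psi$ be admissible in (4.1) with finite cost. Such functions exist, for example $D_0(\rho_s*\mathbf 1_{(0,\infty)})$ with large $s$. Put $e_0=V-1$ and $e_1=I^{1/4}\Psi-1$. Let $\psi(\tau)=\psi_1(\tau/R)$, $R\ge1$, where $0\le\psi_1\le1$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

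The function $\mathcal C=D_0^*(\psi P)'-\psi D_0^*P'$ vanishes for $\tau>2R$. The computation of Lemma 5.3 with $\delta=1$ and $|\psi(\tau+s)-\psi(\tau)|\le Cs/R$ gives $|\mathcal C|\le C/R$. Since $|\dot\Psi|\le1$,
$$0\le\int_0^\infty\psi P(\dot\Psi-\dot\Phi_0)\,d\tau=\int_0^\infty(\Phi_0-\Psi)(\psi P)'\,d\tau=\int_0^\infty(e_0-e_1)(-\psi e_0+\mathcal C)\,d\tau.$$
Therefore
$$\int_0^Re_0^2\,d\tau\le\int_0^\infty e_1^2\,d\tau+\frac CR\int_0^{2R}(|e_0|+|e_1|)\,d\tau.$$
Since $e_0$ is bounded, the right side is bounded in $R$, and so $e_0\in L_2$. Then the last term tends to zero as $R\to\infty$, and $\|e_0\|\le\|e_1\|$.

Thus $\Phi_0$ solves (4.1). Targets with $a\ne0$ exist by Theorem 4.2, so this also proves existence of a solution. The solution is unique by strict convexity. It is bounded because $\Phi_0$ is, and it is nonzero because $\Psi=0$ has infinite cost. By uniqueness, the whole family $\Phi_K$ converges to $\Phi=\Phi_0$.

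Finally, $\Theta_K=\max|q|$ by (3.1). Local uniform convergence gives $\liminf\Theta_K/(Kh_*)\ge\|\Phi\|_\infty$. Let $t_K$ be a maximum point of $|q|$ on $[0,T]$. By Theorem 4.3, $t_K/h_*$ remains bounded. Hence $\Theta_K/(Kh_*)\to\|\Phi\|_\infty$, and $Kh_*=(|a|/\beta)^{4/5}K^{1/5}$. $\square$

## 7. EXAMPLES

In the first two examples $M=\Delta$, $m=1$ and $Q_1\equiv1$.

**Heating a body to a prescribed temperature.** Let $\check\theta\equiv\mu$. Then $\Pi\check\theta=\check\theta$, and for sufficiently large $T$ Theorems 4.2 and 4.4 give
$$\lim_{K\to\infty}\frac{\Theta_K}{\mu^{4/5}K^{1/5}}=\|\Phi\|_\infty\Big(\frac{\sqrt2\,|\Omega|}{|\partial\Omega|}\Big)^{2/5}\big(1+O(e^{-cT})\big).$$
For long horizons the shape of the body therefore enters only through the ratio of its volume to its surface area. For the rod $\Omega=(0,\pi)$ considered in [12], the geometric factor is $(\pi/\sqrt2)^{2/5}$.

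**The logarithm is necessary.** Fix $T$, and put $t_*=T/2$ and $y=\mathbf 1_{(t_*,T)}(t)$. Let $y_0=e^{-\zeta t}G(\zeta)1$ be the target with $a(y_0)\ne0$ found in the proof of Theorem 4.2. The target
$$\check\theta=y-\frac{a(y)}{a(y_0)}\,y_0$$
has $a=0$. We show that $\Theta_K\ge(1/(3\pi)-o(1))\ln K$. By Theorem 4.1, $\Theta_K$ is then of exact order $\ln K$.

Put $k_1(t)=\frac12\langle e^{-|t|A}1,1\rangle$. The contribution of $y$ to $f$ is $k*y+k_1(\cdot-t_*)-k_1(\cdot-T)$, and the contribution of $y_0$ is smooth on $(0,T)$. Define $q_1\in L_2$ by $k*q_1=k_1$. By (6.10), its Fourier transform satisfies
$$\hat q_1(\omega)=-\frac{\operatorname{Im}E(i\omega)}{\omega\operatorname{Re}E(i\omega)}\sim\frac1{|\omega|}\qquad(|\omega|\to\infty).$$
Hence $\rho_s*q_1(0)\sim\pi^{-1}\ln(1/s)$ as $s\to0$.

By (5.10), $k*(q_\infty-y-q_1(\cdot-t_*))$ is smooth on $(0,T)$. The analytic bounds in the proof of Lemma 5.2 show that $\kappa(i\omega)^{-1}$ is a symbol of order $1/2$, so its multiplier preserves local smoothness. Thus $q_\infty-y-q_1(\cdot-t_*)$ is smooth near $t_*$, and
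$$\rho_s*q_\infty(t_*)\sim\pi^{-1}\ln(1/s).$$
Since $a=0$, (5.11) gives
$$|\rho_s*(q_K-q_\infty)(t_*)|\le\|D\rho_s\|\,\|w-w_\infty\|=O(s^{-3/4}K^{-1/4}).$$
It remains to take $s=K^{-1/3}$ and use $\Theta_K\ge|\rho_s*q_K(t_*)|$.

**Consequences for computation.** Return to the general setting of Section 2. The approximation theorem [12, Theorem 4.2] bounds the error of the $N$-step problem by $CT^2KK_\varphi/N$. Here $K_\varphi$ is a Lipschitz constant of the integrand, taken there to be of order $\mu+KT$. Its proof uses this constant only for the optimal state and for a state differing from it by at most $CKT/N$. By Theorem 4.1, for $N\ge KT/\mu$ one may take
$$K_\varphi=C(\mu+\mu^{4/5}K^{1/5}),$$
independently of $T$. Likewise, a safety constraint $|\theta|\le\bar\Theta$ does not change the solution if $\bar\Theta\ge C(\mu+\mu^{4/5}K^{1/5})$. By Theorems 4.1 and 4.2, the exponent $1/5$ in this condition cannot be lowered.
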